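# Exponential error rates for block models are robust only on average: A sharp threshold for targeted monotone attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fei and Chen proved that a semidefinite program (SDP) estimates the clusters of a Stochastic Block Model with an error exponentially small in the signal-to-noise ratio $\Lambda$, and that this bound survives monotone changes to the edge probabilities. Their error is an average over all nodes. In the standard model, symmetry gives the same bound in expectation for each node. We show that no estimator can make this stronger guarantee robust.

With a fixed number of clusters and edge density $n^{-\alpha}$, a monotone adversary who sees the graph can conceal the membership of any prescribed $n^{\beta}$ nodes until
$$\Lambda=\Big(1-\beta+\sqrt{(1-\beta)^2-(\alpha-\beta)_+^2}\Big)\log n,$$
and this threshold is sharp. With three or more clusters and polynomial degrees, order $\log n$ is necessary even in Fei and Chen's own heterogeneous model, whose edges are independent. When the ratio of the two edge probabilities is bounded away from one, a regularized SDP does attain an exponential rate at every node of the heterogeneous model. Seeing the graph therefore increases the adversary's power by an unbounded factor.

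## 1 Introduction

We study how far the robustness of exponential error rates extends in the Stochastic Block Model (SBM). There are $n$ nodes in $k$ hidden clusters of size $\ell=n/k$. Edges appear independently, with probability $p$ inside a cluster and $q<p$ across clusters. The cluster matrix $\mathbf Y^*$ has $Y^*_{ij}=1$ when $i$ and $j$ share a cluster, and $Y^*_{ij}=0$ otherwise. We measure the signal-to-noise ratio (SNR) by
$$\Lambda:=\ell\,(p-q)\log\frac{p(1-q)}{q(1-p)} .$$

For fixed $k$ and $q\asymp p$, Fei and Chen [1] showed that once $\Lambda$ exceeds a constant, the solution of a standard SDP satisfies, with high probability,
$$\frac{\|\widehat{\mathbf Y}-\mathbf Y^*\|_1}{\|\mathbf Y^*\|_1}\lesssim e^{-\Omega(\Lambda)}.\tag{1}$$
They also proved (1) in a heterogeneous model, where an adversary raises in-cluster probabilities and lowers cross-cluster ones before the graph is drawn. In a footnote they suggest that this restriction on timing comes only from their analysis. For the error in (1), later work confirms this [2, 3].

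The left side of (1) averages over the rows of $\mathbf Y^*$. One often cares about particular nodes. For a prescribed set $U$ of *targets*, define
$$\operatorname{err}_U(\widehat{\mathbf Y}):=\frac1{|U|\,\ell}\sum_{v\in U}\|\widehat{\mathbf Y}_{v\bullet}-\mathbf Y^*_{v\bullet}\|_1 .\tag{2}$$
Taking $U=[n]$ gives the error in (1), and the zero matrix has error $1$. The nodes of the standard SBM are exchangeable. So if ties in the SDP are broken symmetrically, (1) gives $\mathbb E\operatorname{err}_U\lesssim e^{-\Omega(\Lambda)}+1/n$ for every $U$, even a single node. We ask whether the robust version of (1) can be strengthened in the same way.

It cannot. Let $p=n^{-\alpha+o(1)}$ and $|U|=n^{\beta+o(1)}$ with $\beta<1$, and put
$$\kappa^*(\alpha,\beta):=1-\beta+\sqrt{(1-\beta)^2-(\alpha-\beta)_+^2}.\tag{3}$$
Against a monotone adversary who sees the graph, the minimax value of (2) tends to $1$ below $\Lambda=\kappa^*\log n$, and to $0$ above it (Theorems 1 and 2). For the heterogeneous model the answer depends on the regime. The table lists the SNR needed to make (2) small.

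| Model | $p/q$ bounded away from $1$ | $\alpha<1$ and $k\ge3$ |
|---|---|---|
| Standard | constant [1] | constant [1] |
| Heterogeneous | constant (Theorem 4) | $\Theta(\log n)$ (Theorems 2, 3) |
| Adaptive attack | $(1-\beta)\log n$ (Theorems 1, 2) | $\kappa^*\log n$ (Theorems 1, 2) |

### 1.1 Technical highlights

The adaptive attack forms a clique from three groups: the targets, their surplus in-cluster neighbors (*witnesses*), and members of their cluster that happen to look like members of another cluster (*decoys*). We choose the groups so that the resulting graph has a symmetry in distribution that fixes the targets and exchanges the two clusters. The threshold (3) balances the supply of witnesses against the supply of decoys.

The heterogeneous adversary cannot locate such nodes, so it needs a different mechanism. It makes the members of a third cluster more pronounced than the model requires, to varying degrees. By polynomial extrapolation, a signed mixture of these nodes imitates a member of the targets' cluster. Small changes to their edge probabilities then cancel the evidence about the targets.

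The positive result for the heterogeneous model is a maximum principle for an SDP with a log-determinant term.

### 1.2 Related work

Monotone adversaries go back to Blum and Spencer [4] and Feige and Kilian [5]. They do not move the exact recovery threshold [6, 7]. Nor do they change the minimax exponent of the average error, which was found in [8]; see [2, 3]. Recent work obtains optimal rates under node corruptions [9] and the sharp SDP exponent with logarithmically many clusters [10].

The closest lower bound is that of Moitra, Perry and Wein [11]. They showed that a monotone adversary strictly raises the weak recovery threshold, and that it does so by at most a constant factor. Bhaskara et al. [12] give entrywise guarantees for spectral bisection under heterogeneity when $\Lambda\gtrsim\log n$.

Targeted attacks on particular graph algorithms are studied in [13, 14], and adversarial vertex nomination in [15]. Those adversaries may make non-monotone changes. We know of no earlier minimax result for prescribed nodes under monotone attack.

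We borrow several tools. Lemma 1 uses the reduction of a bounded likelihood ratio to a binary experiment, as in [16]. Section 6 uses moment matching and Chebyshev extrapolation, as in [17, 18]. Section 7 uses the Grothendieck bound of [19] and a stability argument in the spirit of [20].

### 1.3 Notations

We write $\|\mathbf M\|_1$ for the entrywise $\ell_1$ norm, $\|\mathbf M\|_{\rm op}$ for the spectral norm, and $\mathbf J$ for the all-one matrix. For a node $u$ and a set $R$, let $\mathbf M(u,R):=\sum_{j\in R}M_{uj}$. A signed measure $\nu$ has variation measure $|\nu|$, whose total mass is $\|\nu\|$. The Bernoulli Kullback–Leibler divergence is $D(\cdot\|\cdot)$. Constants may depend on the fixed parameters but not on $n$.

## 2 Problem setup

### 2.1 The models

A labeling $\boldsymbol\sigma^*\in[k]^n$ defines clusters $C_1,\dots,C_k$, each of size exactly $\ell$. Adjacency matrices are symmetric with zero diagonal.

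**Model 1 (Standard SBM).** The entries $A_{ij}$, $i<j$, are independent Bernoulli variables, with rate $p$ if $Y^*_{ij}=1$ and rate $q$ otherwise.

**Model 2 (Heterogeneous SBM [1]).** The entries are independent Bernoulli variables, with arbitrary rates that are at least $p$ if $Y^*_{ij}=1$ and at most $q$ otherwise.

**Model 3 (Adaptive monotone attack).** A graph $\mathbf A^0$ is drawn from Model 1. A possibly randomized adversary sees $\mathbf A^0$ and $\boldsymbol\sigma^*$, adds in-cluster edges, deletes cross-cluster edges, and outputs the result $\mathbf A$.

Each model is a special case of the next. Throughout, $k\ge2$ and $c_0>0$ are fixed, and
$$c_0p\le q<p\le1-c_0 .$$
Then $\Lambda$ has the same order as the exponent $sn/k$ in [1].

### 2.2 The targeted risk

Fix $U\subseteq[n]$ with $|U|=t$. Define
$$\mathcal R_{\rm ad}(t):=\inf_{\widehat{\mathbf Y}}\ \sup\ \mathbb E\operatorname{err}_U(\widehat{\mathbf Y}),$$
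where the supremum is over labelings and adversaries in Model 3. Define $\mathcal R_{\rm het}(t)$ in the same way for Model 2. The estimator may depend on $U,k,p,q$. We have $\mathcal R_{\rm het}(t)\le\mathcal R_{\rm ad}(t)\le1$.

In Theorems 1–3 we let $n\to\infty$ with
$$p=n^{-\alpha+o(1)},\qquad t=n^{\beta+o(1)},\qquad \alpha\in[0,1],\quad\beta\in[0,1).$$
Bounded degrees correspond to $\alpha=1$, and a single target to $\beta=0$.

## 3 Main results

### 3.1 Adaptive attacks

**Theorem 1 (Lower Bound).** *If $\limsup\Lambda/\log n<\kappa^*(\alpha,\beta)$, then $\mathcal R_{\rm ad}(t)\to1$.*

The next theorem shows that the constant is exact. Let $I:=-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)$.

**Theorem 2 (Matching Upper Bound).** *If $\Lambda/\log n\to\kappa\in(\kappa^*(\alpha,\beta),\infty)$, then $\mathcal R_{\rm ad}(t)\le n^{-\Omega(1)}$. If moreover $\beta=0$, then*
$$\mathcal R_{\rm ad}(t)\le e^{-(1-o(1))\ell I}.$$

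We prove these theorems in Sections 4 and 5.

#### 3.1.1 Consequences and optimality

- **One node.** The threshold is $\Lambda=(1+\sqrt{1-\alpha^2})\log n$. Across it the risk drops from the trivial value $1$ to at most $e^{-(1-o(1))\ell I}$, which is the minimax rate of the average error without an adversary [8].
- **Moderate SNR.** If $\Lambda=o(\log n)$, then any prescribed $n^{0.99}$ nodes can be concealed. So (1) cannot be localized to any polynomially small fraction of the nodes.
- **An example.** Let $p=2q$. A given node can be protected once $\ell q$ exceeds $\log n/\log2\approx1.44\log n$, and not before. Exact recovery needs about $5.83\log n$.

#### 3.1.2 Comparison with existing results

The separation in [11] is a bounded factor in the SNR. For targeted recovery the separation is a factor of order $\log n$, and we determine the robust threshold exactly.

In the other direction, the optimal average bound $e^{-(1-o(1))\ell I}$ controls (2) only when $\ell I>(1-\beta)\log n$. For $p/q\to1$ this reads $\Lambda>4(1-\beta)\log n$. Theorem 2 improves that condition by a factor between $2$ and $4$. Its estimator is an exhaustive search, and we do not claim that the threshold is attained in polynomial time.

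### 3.2 Heterogeneous edge probabilities

Logarithmic SNR can be necessary even when the adversary never sees the graph.

**Theorem 3 (Lower Bound with Independent Edges).** *Let $k\ge3$ and $\alpha<1$. There is $c=c(\alpha,\beta,k,c_0)>0$ such that $\Lambda\le c\log n$ implies $\mathcal R_{\rm het}(t)\to1$.*

By Theorem 2, the order $\log n$ is correct. Thus the robustness theorem of [1] has no nodewise version, even in its own model.

The hypotheses of Theorem 3 force $p/q\to1$. When $p/q$ stays away from $1$, consider the SDP of [1] with one additional term:
$$\widehat{\mathbf Y}=\arg\max\Big\{\Big\langle\mathbf Y,\mathbf A-\frac{p+q}2\mathbf J\Big\rangle+\mu\log\det\mathbf Y:\ \mathbf Y\succ0,\ \mathbf Y\ge0,\ Y_{ii}=1\ \forall i\Big\}.\tag{4}$$
Let $\widehat{\mathbf Y}^{\rm R}$ be its entrywise rounding to $\{0,1\}$.

**Theorem 4 (Exponential Rate at Every Node).** *Suppose also that $q\le(1-c_0)p$. There are $\epsilon,C>0$, depending only on $k$ and $c_0$, for which the following holds. If $\Lambda\ge C$ and $\mu=\epsilon\ell(p-q)$, then under Model 2,*
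$$\mathbb P\big(\widehat Y^{\rm R}_{ij}\ne Y^*_{ij}\big)\le3e^{-\Lambda/C}\qquad\text{for all }i,j.$$
*In particular, $\mathcal R_{\rm het}(t)\le3k\,e^{-\Lambda/C}$ for every $t$.*

For $p=2q$ and $1\ll np\ll\log n$, we get $\mathcal R_{\rm het}(1)\to0$ and $\mathcal R_{\rm ad}(1)\to1$. For prescribed nodes, therefore, the timing restriction in [1] is essential.

Theorems 3 and 4 are proved in Sections 6 and 7. Under Model 2 we leave open the sharp constant, as well as the cases with $p/q\to1$ and either $k=2$ or $\alpha=1$.

## 4 Proof of Theorem 1

Clipping the entries of an estimator to $[0,1]$ does not increase its loss. The loss is convex, and each model is invariant under relabeling the nodes. By averaging, we may therefore assume in both lower bounds that the estimator has entries in $[0,1]$ and is *equivariant* under all permutations that fix $U$ pointwise.

**Proposition 1.** *Assume the hypothesis of Theorem 1, and let $U\subseteq C_1$. There is a monotone adversary that produces $\mathbf A$ together with auxiliary objects $(T_1,T_2,\pi)$. Their joint law is within $o(1)$ in total variation of a law under which:*

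1. *$T_1\subseteq C_1$ and $T_2\subseteq C_2$ have size $(1-o(1))\ell$;*
2. *the permutation $\pi$ fixes $U$ pointwise and exchanges $T_1$ with $T_2$;*
3. *given $(T_1,T_2,\pi)$, the law of $\mathbf A$ is invariant under $\pi$.*

Work under the latter law and condition on $(T_1,T_2,\pi)$. For $v\in U$ and $j\in T_1$, equivariance gives $\mathbb E\widehat Y_{vj}=\mathbb E\widehat Y_{v\pi(j)}$. The true values are $1$ and $0$, so the two expected errors sum to $1$. Hence $\mathbb E\operatorname{err}_U\ge|T_1|/\ell=1-o(1)$. The loss is at most $k$, so the total variation error changes this by $o(1)$. Theorem 1 follows.

### 4.1 Preliminaries and additional notation

Put
$$m:=\ell(p-q),\qquad\theta:=\log\frac{p(1-q)}{q(1-p)},\qquad a:=\frac{1-\max(\alpha,\beta)}2,\qquad b:=1-\beta-a .$$
Then $0\le a\le b$, $b>0$, and $\kappa^*=(\sqrt a+\sqrt b)^2$. Also $a=0$ exactly when $\alpha=1$. Our assumptions give $\theta\asymp(p-q)/p$ and
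$$\Lambda=m\theta\asymp np\theta^2\asymp m^2/(np).\tag{5}$$
In particular, $\theta\le n^{-(1-\alpha)/2+o(1)}$ whenever $\Lambda=O(\log n)$.

For $z\in[0,1]$ define $p_z$ by $\operatorname{logit}p_z=\operatorname{logit}p-z\theta$, so that $p_0=p$ and $p_1=q$. Let
$$\mathsf K(z):=\ell\big[D(p_z\|p)+D(p_{1-z}\|q)\big],\qquad\psi(z):=-\ell\log\big[(1-p+pe^{-z\theta})(1-q+qe^{z\theta})\big].$$

**Fact 1.** *The function $\mathsf K$ increases from $\mathsf K(0)=0$ to $\mathsf K(1)=\Lambda$. We have $\psi(0)=\psi(1)=0$, $\psi'(0)=\Lambda$, $\psi(\frac12)=\ell I$ and $-\psi''\asymp\Lambda$. If $\theta\to0$, then $\mathsf K(z)=(1+o(1))z^2\Lambda$ and $\psi(z)=(1+o(1))z(1-z)\Lambda$.*

This fact and all the lemmas are proved in the Appendix. The first lemma replaces the edges from a node to $U$ by a single bit, its *color*.

**Lemma 1.** *Let $\Lambda=O(\log n)$. There are numbers $q'<p'\le\frac13$ and laws $\nu_{\rm red},\nu_{\rm blue}$ on $\{0,1\}^t$ with the following properties. The law $\operatorname{Bern}(p)^{\otimes t}$ is within $n^{-2}$ of $p'\nu_{\rm red}+(1-p')\nu_{\rm blue}$ in total variation, and the same holds with $(q,q')$ in place of $(p,p')$. Moreover,*
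$$q'\asymp p'=n^{a-b+o(1)},\qquad p'-q'=n^{-b+o(1)},\qquad 1+tp'+\sqrt{\ell p'}=o\big(\ell(p'-q')\big).$$

The second lemma is rejection sampling.

**Lemma 2.** *Let $x_1,\dots,x_N$ be i.i.d. with law $\mathbb P$, where $N\le n$. Let $\mathbb Q\ll\mathbb P$ satisfy $\mathbb Q(d\mathbb Q/d\mathbb P>K)\le n^{-2}$. Suppose $r\to\infty$ and $\liminf N/(Kr)>1$. Then a randomized rule selects $r$ indices with probability $1-o(1)$. Given these indices, the law of the selected vectors is within $1/n$ of $\mathbb Q^{\otimes r}$ in total variation.*

For $V_1\subseteq C_1$ and $V_2\subseteq C_2$ of equal size, define a row law $\mathbb Q_z[V_1,V_2]$ as follows. Draw independent entries with rate $p_z$ on $V_1$ and rate $p_{1-z}$ on $V_2$. Then condition each of the two sums to lie within $\sqrt{\ell p}\,(\log n)^{1/4}$ of its mean. Exchanging $V_1$ and $V_2$ turns $\mathbb Q_z$ into $\mathbb Q_{1-z}$.

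**Lemma 3.** *Let $\Lambda=O(\log n)$ and fix $\delta>0$. Take densities with respect to the law of a row in Model 1.*

1. *For a node of $C_1$, the density of $\mathbb Q_z$ is at most $e^{\mathsf K(z)}n^{o(1)}$, and at most $1+o(1)$ if $z=0$. For $z=\frac12$ the first bound also holds for a node of $C_2$.*
2. *On a set of at most $3n^{1-\delta}$ columns, interchange the rates $p$ and $q$. Under the new law, its density exceeds $n^\delta$ with probability at most $n^{-2}$.*

### 4.2 Proof of Proposition 1

Let $z:=\sqrt a/(\sqrt a+\sqrt b)\le\frac12$, so that $z^2\kappa^*=a$ and $(1-z)^2\kappa^*=b$. If $\alpha<1$ then $\theta\to0$, and if $\alpha=1$ then $z=0$. In both cases Fact 1 gives $\delta>0$ such that, for large $n$,
$$\mathsf K(\tfrac12)\le\mathsf K(1-z)\le(b-3\delta)\log n,\qquad\text{and}\qquad\mathsf K(z)\le(a-3\delta)\log n\ \text{ if }\alpha<1.\tag{6}$$
Let $h:=\lfloor n^{1-\delta}\rfloor$. Each step below succeeds with probability $1-o(1)$. If one fails, the adversary leaves the graph unchanged.

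**Step 1: Colors.** By Lemma 1, at a cost of $O(1/n)$ in total variation, we may generate the edges at $U$ as follows. Each node of $C_1\setminus U$ is red with probability $p'$, each node of $C_2$ is red with probability $q'$, and the rest of these nodes are blue. Each then draws its edges to $U$ from the law of its color.

The adversary samples the colors from their conditional law given the graph. After that it never looks at the edges at $U$.

Let $d_c$ be the number of red nodes in $C_c$. By Chebyshev's inequality,
$$d_1=(1+o(1))\ell p',\qquad r:=d_1-d_2=(1+o(1))\ell(p'-q')=n^{1-b+o(1)} .$$
Since $\beta\le1-b$, we have $t+2r=n^{1-b+o(1)}=o(h)$. Put $h_{\rm w}:=\min(d_1,h)$. Then $r\le h_{\rm w}\le d_1$.

**Step 2: Pools.** Using only the colors, choose the following disjoint sets.

- In $C_1\setminus U$: a pool $P_{\rm w}$ of $h_{\rm w}$ red nodes, a pool $P_{\rm d}$ of $h$ blue nodes, and a set $G_1$ of $h-t-2r$ blue nodes. Call the remainder $V_1$.
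- In $C_2$: a pool $P_{\rm b}$ of $h$ blue nodes, and a set $F_2$ of $h_{\rm w}-r$ red and $h-r$ blue nodes. Call the remainder $V_2$.

Each of $V_1$ and $V_2$ has $\ell-h_{\rm w}-2h+2r$ nodes, of which $d_1-h_{\rm w}$ are red.

We will select $r$ witnesses $S_{\rm w}\subseteq P_{\rm w}$ and $r$ decoys $S_{\rm d}\subseteq P_{\rm d}$. We will also select a set $S_{\rm b}\subseteq P_{\rm b}$ of size $t+2r$, whose role is to balance the cluster sizes. Write
$$F_1:=(P_{\rm w}\cup P_{\rm d})\setminus(S_{\rm w}\cup S_{\rm d}),\qquad G_2:=P_{\rm b}\setminus S_{\rm b}.$$
Then $F_1$ and $F_2$ have equal color counts, and so do $G_1$ and $G_2$.

**Step 3: Selection.** Let $\varrho=p$ if $\alpha<1$, and $\varrho=0$ if $\alpha=1$. We arrange that the selected rows are independent, with the following laws on independent blocks.

| Rows | Main block | Rates on $G_1,G_2$ | Rates on $F_1,F_2$ |
|---|---|---|---|
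| $S_{\rm b}$ | $\mathbb Q_{1/2}[V_1,V_2]$ | $p,\ p$ | $q,\ q$ |
| $S_{\rm w}$ | $\mathbb Q_z[V_1\cup G_1,V_2\cup G_2]$ | in main block | $p,\ \varrho$ |
| $S_{\rm d}$ | $\mathbb Q_{1-z}[V_1\cup G_1,V_2\cup G_2]$ | in main block | $\varrho,\ p$ |

First select $S_{\rm b}$ by applying Lemma 2 to the rows of $P_{\rm b}$ on the columns $V_1\cup V_2\cup G_1\cup F_2$. By Lemma 3 and (6), we may take $K=n^{b-2\delta+o(1)}$. Then $h/K=n^{1-b+\delta-o(1)}\gg t+2r$, as required. The edges from $S_{\rm b}$ to $G_2$ and to $F_1$ are never examined, so they keep their rates $p$ and $q$.

*Case $\alpha<1$.* Apply Lemma 2 to the rows of $P_{\rm w}$, and then to those of $P_{\rm d}$, on the columns $V_1\cup V_2\cup G_1\cup G_2\cup F_2$. For the decoys, the calculation is the one just made. For the witnesses, $K=n^{a-2\delta+o(1)}$ and $h_{\rm w}\ge n^{1+a-b-\delta-o(1)}$, so $h_{\rm w}/K\gg r$. The edges from $S_{\rm w}\cup S_{\rm d}$ to $F_1$ are never examined and have rate $p$.

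*Case $\alpha=1$.* Select the witnesses using only the main block. Here $z=0$, so $K=1+o(1)$. Also $h_{\rm w}=d_1$, and $\liminf d_1/r>1$ because $q'\asymp p'$. So Lemma 2 applies. Delete the edges between $S_{\rm w}$ and $F_2$, all of which are cross-cluster.

Next discard every node of $P_{\rm d}$ that has a neighbor in $P_{\rm d}\cup(P_{\rm w}\setminus S_{\rm w})$. Since $2hp=o(1)$, at least $h/2$ candidates remain. Select the decoys among them as in the first case. They have no edges to $F_1$. The edges from $S_{\rm w}$ to $F_1$ are never examined and have rate $p$.

In both cases the selections examine disjoint sets of pairs, and each depends on the earlier ones only through the chosen sets. Given the colors and the chosen sets, the rows therefore have the joint law in the table, up to $O(1/n)$ in total variation. They are independent of the edges at $U$.

**Step 4: Output.** Let
$$S:=U\cup S_{\rm w}\cup S_{\rm d}\cup S_{\rm b},\qquad T_c:=V_c\cup F_c\cup G_c\quad(c=1,2).$$
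Keep the pairs between $S$ and $T_1\cup T_2$ as they now are. On every other pair set $A_{ij}=Y^*_{ij}$. All changes made are monotone.

Let $\pi$ exchange $S_{\rm w}$ with $S_{\rm d}$. Let it also exchange $V_1,F_1,G_1$ with $V_2,F_2,G_2$ respectively, preserving colors, and fix all other nodes. We check that $\pi$ preserves the law of $\mathbf A$.

- The overwritten pairs form disjoint cliques on $U\cup S_{\rm w}\cup S_{\rm d}$, $S_{\rm b}$, $T_1$, $T_2$, $C_3,\dots,C_k$. The map $\pi$ permutes these cliques.
- The edges from a node of $T_1\cup T_2$ to $U$ have a law that depends only on its color, independently across nodes.
- In the table, $\pi$ preserves the first line and exchanges the other two.

Finally, $|T_1|=|T_2|=\ell-t-2r=(1-o(1))\ell$. ∎

## 5 Proof of Theorem 2

Here $\Lambda\asymp\log n$, so (5) gives
$$m=n^{(1-\alpha)/2+o(1)},\qquad np\gtrsim m\gtrsim\log n,\qquad m^2\asymp np\log n.\tag{7}$$

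An *explanation* of $\mathbf A$ is a pair $(\boldsymbol\sigma,\mathbf B)$, where $\boldsymbol\sigma$ is a balanced labeling and $\mathbf A$ arises from the graph $\mathbf B$ by changes that are monotone for $\boldsymbol\sigma$. In this section $C_c$ denotes the clusters of $\boldsymbol\sigma$. Let $\mathbf W$ be $\mathbf B$ minus the mean adjacency matrix of Model 1 with labeling $\boldsymbol\sigma$. The *margin* of a node is
$$\operatorname{mg}(u):=\min_{c\ne\sigma_u}\big[\mathbf B(u,C_{\sigma_u})-\mathbf B(u,C_c)\big].$$

There are $x\in[0,1)$ and $\delta\in(0,\frac14)$ such that, for every small fixed $\epsilon>0$ and large $n$,
$$\max_{z\in[0,1]}\big[\psi(z)-z(x+\epsilon)\Lambda\big]\ge(a+3\delta)\log n,\qquad\max_{z\in[0,1]}\big[\psi(z)+zx\Lambda\big]\ge(b+3\delta)\log n.\tag{8}$$
If $\alpha<1$, take $x=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. By Fact 1 the two maxima are asymptotic to $(1-x-\epsilon)^2\Lambda/4$ and $(1+x)^2\Lambda/4$, and (8) follows from $\kappa>\kappa^*$. If $\alpha=1$, take $x\in(b/\kappa,1)$. Use a small constant $z$ in the first maximum and $z=1$ in the second.

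Set $\Delta:=\epsilon m/20$ and $r_0:=\max(\Delta,n^{1-b-\delta})$. If $\beta=0$, then $n^{1-b}=mn^{o(1)}$ and so $r_0=\Delta$. Define
$$N:=\{u:\operatorname{mg}(u)\le(x+\epsilon)m\},\qquad X:=\{u:\operatorname{mg}(u)\le-xm\}.$$
Call an explanation *regular* if the following hold for a large constant $C$.

- **(R1)** $\|\mathbf W\|_{\rm op}\le C\sqrt{np}$.
- **(R2)** For all node sets $Q,R$, we have $\sum_{u\in Q}|\mathbf W(u,R)|\le C(|Q|+|R|)\big(\sqrt{p|Q|\log n}+\log n\big)$.
- **(R3)** There is a set $Z\supseteq X$ with $|Z|\le r_0$, $\ p|N\setminus Z|\le\Delta$, and $\mathbf B(u,N\setminus Z)\le\Delta$ for every $u$.

**Proposition 2.** *The true explanation $(\boldsymbol\sigma^*,\mathbf A^0)$ is regular with probability at least $1-n^{-\kappa}$.*

**Proposition 3.** *Let $(\boldsymbol\sigma,\mathbf B)$ and $(\boldsymbol\sigma',\mathbf B')$ be regular explanations of the same graph, with $n$ large. After a permutation of the labels of $\boldsymbol\sigma'$, the set*
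$$Q:=\{u:\sigma_u\ne\sigma'_u,\ \operatorname{mg}(u)+\operatorname{mg}'(u)>\epsilon m\}$$
*has size at most $tn^{-\delta/2}$. It is empty if $\beta=0$.*

Given these propositions, define for each explanation
$$L:=\{u:\operatorname{mg}(u)\le\epsilon m/2\},\qquad\Phi:=\frac{|L\cap U|}t+\frac{|L|}n .$$
The estimator outputs the cluster matrix of a regular explanation $(\boldsymbol\sigma',\mathbf B')$ that minimizes $\Phi$. If there is none, it outputs zero.

Suppose the true explanation is regular, and let $L$ and $\Phi$ refer to it. The set $S$ of mislabeled nodes lies in $Q\cup L\cup L'$, and $\Phi'\le\Phi$. A row indexed by $S$ has error at most $2\ell$, and any other row has error at most $|S|$. Therefore
$$\operatorname{err}_U\le k\Big(\frac{|S\cap U|}t+\frac{|S|}n\Big)\le2k\Big(\frac{|Q|}t+\Phi\Big).$$
Lemma 4 below, with $z=\frac12$, gives $\mathbb E\Phi\lesssim e^{-\ell I+\epsilon\Lambda/4}$. By Fact 1, $\ell I\asymp\Lambda$ and $\ell I\le\Lambda/2$. The irregular case thus contributes at most $kn^{-\kappa}\lesssim e^{-\ell I}$. Since $\epsilon$ can be arbitrarily small, both claims of Theorem 2 follow.

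### 5.1 Proof of Proposition 2

By [21, Theorem 5.2], a graph with independent edges of probability at most $p$, where $np\ge c\log n$, satisfies $\|\mathbf W\|_{\rm op}\le C(c,r)\sqrt{np}$ with probability at least $1-n^{-r}$, for any fixed $c,r>0$. This gives (R1).

For (R2), fix $Q$, $R$ and signs $s_u$. The sum $\sum_{u\in Q}s_u\mathbf W(u,R)$ has independent centered terms bounded by $2$, and variance at most $2p|Q||R|$. There are at most $(2n)^{|Q|+|R|}$ choices of given sizes. Bernstein's inequality and a union bound give (R2) with failure probability at most $n^{-\kappa-1}$.

For (R3) we use a joint tail bound.

**Lemma 4.** *Under Model 1, for every node set $R$, every real $y$ and every $z\in[0,1]$,*
$$\mathbb P\big(\operatorname{mg}(u)\le ym+1\ \ \forall u\in R\big)\le\exp\Big[-|R|\big(\psi(z)-zy\Lambda-O(1+\Lambda|R|/n)\big)\Big].$$

By (8), a given set of size $r=o(n)$ lies in $N$ with probability at most $n^{-(a+2\delta)r}$. It lies in $X$ with probability at most $n^{-(b+2\delta)r}$. Since $\binom nr\le(en/r)^r$, with probability $1-n^{-\omega(1)}$ we have
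$$|N|\le n^{1-a-\delta},\qquad|X|\le r_0 .$$
If $\beta>\alpha$, then $a=b$ and we take $Z=N$.

If $\beta\le\alpha$, take $Z=X$. Now $a=(1-\alpha)/2$, so $p|N|\le mn^{-\delta+o(1)}\le\Delta$. Fix a node $u$ and a set $R\not\ni u$ of size $r=\lceil\Delta\rceil$. Resampling the pairs between $u$ and $R$ changes each margin in $R$ by at most $1$. So the probability that $R\subseteq N$ and all these pairs are edges is at most $p^rn^{-(a+2\delta)r}$. A union bound over $u$ and $R$ gives
$$n\,(enp/r)^r\,n^{-(a+2\delta)r}\le n^{1-\delta r}=n^{-\omega(1)} .\qquad∎$$

### 5.2 Proof of Proposition 3

Let $\mathbf Y$ and $\mathbf Y'$ be the two cluster matrices. Monotonicity gives
$$Y_{ij}=1,\ Y'_{ij}=0\quad\Longrightarrow\quad B_{ij}\le A_{ij}\le B'_{ij},\tag{9}$$
and the same with the roles reversed. Hence $\langle\mathbf B-\mathbf B',\mathbf Y-\mathbf Y'\rangle\le0$. Since $\mathbf Y-\mathbf Y'$ has rank at most $2k$, (R1) gives
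$$(p-q)\|\mathbf Y-\mathbf Y'\|_F^2\le\langle\mathbf W'-\mathbf W,\mathbf Y-\mathbf Y'\rangle\lesssim\sqrt{np}\,\|\mathbf Y-\mathbf Y'\|_F .$$
Thus $\|\mathbf Y-\mathbf Y'\|_F^2\lesssim n^2/\Lambda=o(n^2)$. This squared norm equals $2\sum_{c,c'}n_{cc'}(\ell-n_{cc'})$, where $n_{cc'}=|C_c\cap C'_{c'}|$. So after permuting labels, $S:=\{u:\sigma_u\ne\sigma'_u\}$ has size $o(n)$.

Take $u\in S$, with $c=\sigma_u$ and $c'=\sigma'_u$. By (9),
$$\mathbf B(u,C_c\setminus S)\le\mathbf B'(u,C'_c\setminus S),\qquad\mathbf B'(u,C'_{c'}\setminus S)\le\mathbf B(u,C_{c'}\setminus S).$$
Consequently,
$$\operatorname{mg}(u)+\operatorname{mg}'(u)\le\mathbf B(u,C_c\cap S)-\mathbf B(u,C_{c'}\cap S)+\mathbf B'(u,C'_{c'}\cap S)-\mathbf B'(u,C'_c\cap S).\tag{10}$$
Both labelings are balanced, so $|C_c\cap S|=|C'_c\cap S|$ for every $c$. The mean matrices therefore contribute at most $(p-q)|S|=o(m)$ to (10).

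A node of $S\setminus Q$ outside $N$ must lie in $X'$. Likewise, one outside $N'$ must lie in $X$. Put $H:=Q\cup(S\cap(Z\cup Z'))$. Then
$$S\setminus H\subseteq(N\setminus Z)\cap(N'\setminus Z').$$
By (R3), the columns in $S\setminus H$ contribute at most $\Delta$ in absolute value to each of the four centered terms of (10). Since $\epsilon m=20\Delta$, every $u\in Q$ satisfies
$$\Sigma_u(H):=\sum_{c}\Big(|\mathbf W(u,H\cap C_c)|+|\mathbf W'(u,H\cap C'_c)|\Big)\ge15\Delta.\tag{11}$$
On the other hand, (R1) and (7) give, for any set $R$,
$$\sum_{u\in Q}\Sigma_u(R)\lesssim\sqrt{np\,|Q||R|}=o(\Delta)\sqrt{|Q||R|}.\tag{12}$$

Suppose $r_0=\Delta$. Then $|H\setminus Q|\le2\Delta$, so $\Sigma_u(Q)\ge11\Delta$ for each $u\in Q$. Applying (12) with $R=Q$ forces $Q=\emptyset$.

Suppose instead that $r_0=n^{1-b-\delta}$. By (11) and (12), $|Q|=o(|H|)$. Since $|H|\le|Q|+2r_0$, we get $|H|\le3r_0$. Now (11) and (R2) give $m|Q|\lesssim r_0(\sqrt{p|Q|\log n}+\log n)$. By (7),
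$$|Q|\lesssim\frac{r_0^2}n+\frac{r_0\log n}m\le n^{\beta-\delta+o(1)} .$$
The last step uses $1-2b\le\beta$ and $1-b=\beta+a\le\beta+\frac{1-\alpha}2$. ∎

## 6 Proof of Theorem 3

We construct two priors on Model 2. Under prior $h\in\{1,2\}$, the targets belong to cluster $h$. Under both, two fixed nodes $w_1,w_2\notin U$ belong to clusters $1$ and $2$ respectively.

**Proposition 4.** *Under the hypotheses of Theorem 3, the priors can be chosen so that:*

1. *with probability $1-o(1)$ the parameters belong to Model 2;*
2. *the edge probabilities are invariant under permutations of $C_1\setminus U$ and of $C_2\setminus U$;*
3. *the two marginal laws of $\mathbf A$ are at total variation distance $o(1)$.*

Take an equivariant estimator with entries in $[0,1]$. By items 1 and 2, its worst-case risk is at least
$$\frac1t\sum_{v\in U}\mathbb E_h\big[1-\widehat Y_{vw_h}+\widehat Y_{vw_{3-h}}\big]-o(1)$$
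for each $h$. By item 3, these two quantities sum to $2-o(1)$. This proves Theorem 3. The rest of the section proves Proposition 4.

### 6.1 Types and invisible measures

Fix
$$\delta:=\min(1-\alpha,1-\beta)/20,\qquad T:=16/\delta^2,\qquad T':=n^{2\delta}.$$
Each node outside $U$ has a *type* $(y,u)\in\mathbb R^k\times\mathbb R$. Two such nodes are adjacent with probability $q+(p-q)\langle y,y'\rangle$. A node of type $(y,u)$ is adjacent to each target with probability $q-(p-q)u$. Two targets are adjacent with probability $p$.

Let $e_1,\dots,e_k$ be the standard basis. We use the following types under prior $h$.

- A node of cluster $h$ has type $(e_h,-1)$.
- A node of cluster $c\notin\{h,3\}$ has type $(e_c,0)$.
- A node of cluster $3$ has $u\in[0,T']$ and $y=y_c(s):=e_3+s(e_3-e_c)$, for some $c\in\{1,2\}$ and $s\in[0,T]$.

Inner products are at least $1$ within a cluster and at most $0$ across clusters. All the probabilities are $(1+o(1))p$, because $\theta T'\to0$. So the inequalities of Model 2 hold, and so does item 2. The construction rests on the identity $y_c(-1)=e_c$.

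**Lemma 5.** *Let $\mathbb P_s=\bigotimes_j\operatorname{Bern}(\rho_j+sg_j)$ and $\Gamma=\sum_jg_j^2/(\rho_j(1-\rho_j))$. Let $\zeta$ be a signed measure on $[-L,L]$ that annihilates all polynomials of degree at most $R$. If $\eta:=\sqrt{eL^2\Gamma/R}\le\frac12$, then $\|\int\mathbb P_s\,\zeta(ds)\|\le\|\zeta\|\,\eta^R$.*

**The first coordinate.** Let $R=\lceil\log n\rceil$. By the extremal property of Chebyshev polynomials, every polynomial $f$ of degree at most $R$ satisfies
$$|f(-1)|\le\cosh\big(R\operatorname{arccosh}(1+2/T)\big)\max_{[0,T]}|f|\le e^{2R/\sqrt T}\max_{[0,T]}|f|\le n^\delta\max_{[0,T]}|f| .$$
The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[0,T]$ with $\|\nu\|\le n^\delta$ and $\int f\,d\nu=f(-1)$ for all such $f$. Let $\nu_c$ be its image under $y_c$, and put
$$\zeta_c:=\delta_{e_c}-\nu_c ,$$
where $\delta_y$ denotes a point mass.

Fix the types of all nodes but one. Apply Lemma 5 to that node's edges to non-targets, along the line $y_c(s)$. Here $\Gamma\lesssim T^2\Lambda$ and $L=T$. If the constant in Theorem 3 is small enough, then $\eta\le e^{-4}$. The mixture of row laws under $\zeta_c$ then has norm at most $n^{-3}$.

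**The second coordinate.** Let $R'=\lceil3/\delta\rceil$. Consider Lagrange interpolation at the points $iT'/R'$, $0\le i\le R'$. Each basis polynomial changes by $O(1/T')$ between $0$ and $-1$. This gives a signed measure $\nu'$ on $[0,T']$, with $\|\nu'\|=O(n^{-2\delta})$, such that
$$\zeta':=\delta_{-1}-\delta_0-\nu'$$
annihilates polynomials of degree at most $R'$.

Apply Lemma 5 to the $t$ edges from a node to the targets. Here $\Gamma\lesssim t\Lambda/n$ and $L=T'$, so $\eta\le n^{-\delta}$. The mixture under $\zeta'$ has norm $O(n^{-3})$.

**Combining the two.** Define signed measures on types by
$$\Upsilon_c:=\zeta_c\otimes\delta_0,\qquad\Upsilon^*_h:=\delta_{e_h}\otimes\zeta'+\zeta_h\otimes\nu'=\delta_{e_h}\otimes(\delta_{-1}-\delta_0)-\nu_h\otimes\nu' .$$
Both have total mass zero. Both are also *invisible*: adding one of them to the law of a node's type changes the law of its incident edges by $O(n^{-3})$, whatever the other types are.

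### 6.2 The priors

Define a probability measure on the types of cluster $3$ by
$$\Xi_3:=\frac{|\nu_1|+|\nu_2|}{2\|\nu\|}\otimes\frac12\Big(\delta_0+\frac{|\nu'|}{\|\nu'\|}\Big).$$
For $c\in\{1,2\}$ it satisfies
$$|\nu_c|\otimes\delta_0\le4n^\delta\,\Xi_3,\qquad|\nu_c|\otimes|\nu'|\le O(n^{-\delta})\,\Xi_3.\tag{13}$$

Fix the clusters $4,\dots,k$ in advance. Apart from these and $U\cup\{w_1,w_2\}$, there are $3\ell-t-2$ nodes. Call $M:=\lceil n^{1-\delta}\rceil$ of them *buffer* nodes, and call the other $N$ *main* nodes. Put $g:=n^{1-3\delta}$ and $\rho:=(\ell-g)/N$, so that $\rho\to\frac13$. Let
$$\Xi_0:=\rho\,(\delta_{e_1}+\delta_{e_2})\otimes\delta_0+(1-2\rho)\,\Xi_3 .$$

Under prior $h$, the main nodes draw independent types from $\Xi_0+\rho\Upsilon^*_h$. The buffer nodes then draw their types one at a time. If cluster $1$ or $2$ has fewer than $\ell$ members so far, let $c$ be the first such cluster. The next buffer node draws from
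$$\Xi_3+\tfrac18n^{-\delta}\big(\Upsilon_c+\mathbb 1\{c=h\}\Upsilon^*_h\big).$$
Otherwise it draws from $\Xi_3$. By (13), all of these are probability measures on the types allowed under prior $h$.

Since $t+\sqrt n=o(g)$, with probability $1-o(1)$ the main nodes leave each of clusters $1$ and $2$ short by between $0$ and $2g$ members. While a vacancy remains, each buffer node fills one with probability $n^{-\delta}/8$. Since $Mn^{-\delta}\gg g$, all vacancies are filled with probability $1-o(1)$. Every cluster then has size exactly $\ell$, which proves item 1.

### 6.3 The graph laws are close

Replace the type laws by $\Xi_3$ for buffer nodes and by $\Xi_0$ for main nodes. Do this one node at a time, starting with the node drawn last.

When node $i$ is treated, the later types no longer depend on earlier ones. So the types of all nodes other than $i$ have the same joint law before and after the replacement. Condition on them. The law of the type of $i$ changes by a bounded combination of invisible measures, and the edges not incident to $i$ are unaffected. Each replacement therefore changes the law of $\mathbf A$ by $O(n^{-3})$, for a total of $O(n^{-2})$.

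After all replacements, the cases $h=1$ and $h=2$ differ only in the $2t$ independent edges between $U$ and $\{w_1,w_2\}$. Their Kullback–Leibler divergence is $t\Lambda/\ell=o(1)$. Pinsker's inequality gives item 3. ∎

## 7 Proof of Theorem 4

Here $m\asymp np\asymp\Lambda$. Constants in this section depend only on $k$ and $c_0$. We choose $\epsilon$ small, and then require $\Lambda$ to be large in terms of $\epsilon$. In particular, $\mu=\epsilon m\ge1/\epsilon$. Write $\lambda=(p+q)/2$. The maximizer in (4) is unique by strict concavity.

A Bernoulli variable of rate at least $p$ is a mixture of $\operatorname{Bern}(p)$ and the constant $1$. As in [1, Section 5], we condition on the mixture components. We may then assume that $\operatorname{Var}A_{ij}\le p$ for all pairs.

Write $\widehat{\mathbf Y}$ as the Gram matrix of unit vectors $\mathbf v_i$, and let $\mathbf u_c$ be their average over $C_c$. Define
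$$x_i:=\langle\mathbf v_i,\mathbf u_{\sigma^*_i}\rangle\in[0,1],\qquad\gamma:=\|\widehat{\mathbf Y}-\mathbf Y^*\|_1/\ell^2\le k^2 .$$

**Lemma 6.**

1. *With probability at least $1-e^{-\Lambda}$, we have $\gamma\le10k\epsilon$.*
2. *Changing one edge changes each entry of $\widehat{\mathbf Y}$ by at most $4/\mu$.*
3. *For $v\in C_c$, put $\Delta_j:=\langle\mathbf v_j,\mathbf u_c\rangle-x_v\widehat Y_{vj}\in[-1,1]$. Then $\sum_{j\ne v}(A_{vj}-\lambda)\Delta_j\le\mu$.*

Let $\tau:=\epsilon^2m$ and $\phi_i:=e^{\tau(1-x_i)}\ge1$. Choose a node $v$ that maximizes $\mathbb E\phi_v$, and let $C_c$ be its cluster. We multiply part 3 by $\phi_v$ and take expectations.

**The noise.** By part 2, changing $A_{vj}$ multiplies $\phi_v$ by a factor between $e^{-4\epsilon}$ and $e^{4\epsilon}$. It changes $\Delta_j$ by at most $12\epsilon$. Hence it changes $\phi_v\Delta_j$ by $O(\epsilon)\phi_v$. The covariance of $A_{vj}$ with a function of the graph equals $\operatorname{Var}A_{vj}$ times the mean change of that function. So $|\operatorname{Cov}(A_{vj},\phi_v\Delta_j)|\lesssim\epsilon p\,\mathbb E\phi_v$. With $M_j:=\mathbb EA_{vj}-\lambda$, we obtain
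$$\sum_{j\ne v}M_j\,\mathbb E[\phi_v\Delta_j]\lesssim\epsilon m\,\mathbb E\phi_v.\tag{14}$$

**Other clusters.** For $j\notin C_c$ we have $-p\le M_j\le0$, so $M_j\Delta_j\ge-p\langle\mathbf v_j,\mathbf u_c\rangle$. These inner products sum to at most $\ell\gamma$. These nodes therefore contribute at least $-p\ell\,\mathbb E[\phi_v\gamma]$ to (14).

**The cluster of $v$.** For $j\in C_c\setminus\{v\}$ we have $M_j\ge(p-q)/2$ and $\Delta_j\ge x_j-x_v$. By convexity and the choice of $v$,
$$\tau\,\mathbb E[\phi_v(x_j-x_v)]\ge\mathbb E[\phi_v-\phi_j]\ge0 .$$
We may thus lower each $M_j$ to $(p-q)/2$, which removes the heterogeneity. The average of $x_j$ over $C_c$ is at least $1-\gamma$. So these nodes contribute at least $\frac m2\mathbb E[\phi_v(1-x_v-\gamma)]$.

**Conclusion.** By part 1, $\mathbb E[\phi_v\gamma]\le10k\epsilon\,\mathbb E\phi_v+k^2e^{\tau-\Lambda}\lesssim\epsilon\,\mathbb E\phi_v$. Thus (14) gives $\mathbb E[\phi_v(1-x_v)]\lesssim\epsilon\,\mathbb E\phi_v$. By Jensen's inequality,
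$$\log\mathbb E\phi_v\le\frac{\mathbb E[\phi_v\log\phi_v]}{\mathbb E\phi_v}\lesssim\epsilon\tau .$$
Since $v$ is the maximizer, the same bound holds for every node. For small $\epsilon$, Markov's inequality gives
$$\mathbb P(x_i<0.99)\le e^{-\tau/200}\qquad\text{for all }i .$$

Suppose $x_i,x_j\ge0.99$ and $\gamma\le10k\epsilon\le0.1$. Then $\mathbf v_i$ and $\mathbf v_j$ are each within $\sqrt{0.02}<0.15$ of their cluster averages. If $i$ and $j$ share a cluster, then $\widehat Y_{ij}>0.9$. Otherwise $\widehat Y_{ij}\le\gamma+0.3<\frac12$. In both cases rounding gives $Y^*_{ij}$. Since $\tau\asymp\epsilon^2\Lambda$, the theorem follows. ∎

## Appendix A: Technical lemmas

### A.1 Proof of Fact 1

Let $V(z):=\ell\theta^2[p_z(1-p_z)+p_{1-z}(1-p_{1-z})]$. Since $dp_z/dz=-\theta p_z(1-p_z)$, we have
$$\mathsf K'(z)=zV(z),\qquad\psi''(z)=-V(z),\qquad\int_0^1V=2\Lambda .$$
The function $V$ varies by a factor of at most $e^{\theta}$ on $[0,1]$. The values at $0$, $\frac12$ and $1$ follow by substitution, and the remaining claims by integration. ∎

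### A.2 Proof of Lemma 1

Let $\mu_1=\operatorname{Bern}(p)^{\otimes t}$ and $\mu_2=\operatorname{Bern}(q)^{\otimes t}$. Their log-likelihood ratio at $x$ is $\theta(|x|-t\bar p)$, where $|x|$ counts ones and $\bar p=\theta^{-1}\log\frac{1-q}{1-p}\in[q,p]$.

We condition both laws on a set $\mathcal T$ that has probability at least $1-n^{-2}$ under each. Call the results $\tilde\mu_1$ and $\tilde\mu_2$. Conditioning changes the likelihood ratio by a factor $1+O(n^{-2})$. It suffices to arrange
$$\frac{1-p'}{1-q'}\le\frac{\tilde\mu_1}{\tilde\mu_2}\le\frac{p'}{q'}.\tag{15}$$
Indeed, (15) makes
$$\nu_{\rm red}=\frac{(1-q')\tilde\mu_1-(1-p')\tilde\mu_2}{p'-q'},\qquad\nu_{\rm blue}=\frac{p'\tilde\mu_2-q'\tilde\mu_1}{p'-q'}$$
probability measures, and their two mixtures are $\tilde\mu_1$ and $\tilde\mu_2$.

*Case $\alpha<1$.* By Bernstein's inequality we may take
$$\mathcal T=\big\{x:\big||x|-t\bar p\big|\le t(p-q)+C(\sqrt{tp}+1)\log n\big\}.$$
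Each of $\theta t(p-q)=t\Lambda/\ell$, $\ \theta\sqrt{tp}\asymp\sqrt{t\Lambda/n}$ and $\theta$ is at most $n^{-a+o(1)}$. So on $\mathcal T$ the log-likelihood ratio is at most $n^{-a+o(1)}$ in absolute value. It is also at least $-\theta tp$, and $\theta tp\le n^{-b+o(1)}$ when $\beta\le\alpha$. When $\beta>\alpha$ we have $a=b$. Hence
$$1-\omega n^{-b}\le\tilde\mu_1/\tilde\mu_2\le1+\omega n^{-a}$$
for some $\omega=n^{o(1)}$ with $\omega\ge\log n$. Take $q'=\frac14n^{a-b}$ and $p'=q'+\omega n^{-b}$.

*Case $\alpha=1$.* Now $tp=n^{-b+o(1)}$, so we may take $\mathcal T=\{x:|x|\le\lceil3/b\rceil\}$. On this set $1-\omega n^{-b}\le\tilde\mu_1/\tilde\mu_2\le C'$, for some $\omega$ as above and a constant $C'\ge2$. Take $q'=\omega n^{-b}$ and $p'=C'q'$.

In both cases (15) holds, the orders of $p'$ and $p'-q'$ are as stated, and $\ell(p'-q')\to\infty$. Finally,
$$\frac{tp'}{\ell(p'-q')}\le n^{-b+o(1)},\qquad\frac{\ell p'}{\ell^2(p'-q')^2}\lesssim\frac{n^{-\beta}}\omega\to0 .\qquad∎$$

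### A.3 Proof of Lemma 2

Let $L=d\mathbb Q/d\mathbb P$. Accept index $i$ with probability $L(x_i)\mathbb 1\{L(x_i)\le K\}/K$. The acceptances are independent, each with probability at least $(1-n^{-2})/K$. By Chebyshev's inequality, at least $r$ occur with probability $1-o(1)$. Select the first $r$.

Given all the decisions, the selected vectors are independent with law $\mathbb Q(\cdot\mid L\le K)$. This law is within $n^{-2}$ of $\mathbb Q$, and $r\le n$. ∎

### A.4 Proof of Lemma 3

For part 1, the conditioning event has probability $1-o(1)$ by Chebyshev's inequality. Before conditioning, the log-density is an affine function of the two sums, with slopes $\mp z\theta$. Its value at their means is at most $\mathsf K(z)$. On the conditioning event it is therefore at most
$$\mathsf K(z)+2z\theta\sqrt{\ell p}\,(\log n)^{1/4}=\mathsf K(z)+O\big(z(\log n)^{3/4}\big).$$
The claim for $C_2$ follows by symmetry.

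For part 2, let $L_1$ be the likelihood ratio of one coordinate. It is bounded, and under the original law it has mean $1$ and variance $O(\Lambda/n)$. So for each fixed $j$, its $(j+1)$-st moment is $1+O_j(\Lambda/n)$. Under the new law, the $j$-th moment of the full density is thus $\exp(O_j(n^{-\delta}\Lambda))=1+o(1)$. Apply Markov's inequality with $j=\lceil3/\delta\rceil$. ∎

### A.5 Proof of Lemma 4

At the cost of a factor $k^{|R|}$, fix a competing cluster $c(u)$ for each $u\in R$. Let
$$\Sigma=\sum_{u\in R}\big[\mathbf A^0(u,C_{\sigma^*_u})-\mathbf A^0(u,C_{c(u)})\big].$$
The event implies $\Sigma\le|R|(ym+1)$. Its probability is at most $e^{z\theta|R|(ym+1)}\,\mathbb Ee^{-z\theta\Sigma}$.

If all $2\ell|R|$ summands were independent Bernoulli variables, then $\log\mathbb Ee^{-z\theta\Sigma}$ would equal $-|R|\psi(z)$. The missing diagonal terms change this by $O(|R|)$. The only other difference is that a pair inside $R$ may occur twice. For $|s|\le2\theta$ we have $\log\mathbb Ee^{sA^0_{ij}}=s\,\mathbb EA^0_{ij}+O(p\theta^2)$, and the linear term is unaffected by dependence. Each such pair therefore changes the logarithm by $O(p\theta^2)=O(\Lambda/n)$. ∎

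### A.6 Proof of Lemma 5

Let $\chi_j=g_j(x_j-\rho_j)/(\rho_j(1-\rho_j))$. Then
$$\frac{d\mathbb P_s}{d\mathbb P_0}=\prod_j(1+s\chi_j)=\sum_is^iE_i,$$
where $E_i$ is the $i$-th elementary symmetric polynomial in the $\chi_j$. Under $\mathbb P_0$ the $\chi_j$ are independent and centered, so $\mathbb E_0E_i^2\le\Gamma^i/i!\le(e\Gamma/i)^i$. Integration against $\zeta$ removes the terms with $i\le R$. The remainder has norm at most $\|\zeta\|\sum_{i>R}\eta^i\le\|\zeta\|\eta^R$. ∎

### A.7 Proof of Lemma 6

First-order optimality in (4) gives, for every $\mathbf Y$ in the closure of the feasible set,
$$\big\langle\mathbf Y-\widehat{\mathbf Y},\ \mathbf A-\lambda\mathbf J+\mu\widehat{\mathbf Y}^{-1}\big\rangle\le0.\tag{16}$$

*Part 1.* Take $\mathbf Y=\mathbf Y^*$, and note that $\langle\mathbf Y^*-\widehat{\mathbf Y},\widehat{\mathbf Y}^{-1}\rangle\ge-n$. Off the diagonal, the entries of $\mathbb E\mathbf A-\lambda\mathbf J$ have magnitude at least $(p-q)/2$ and agree in sign with those of $\mathbf Y^*-\widehat{\mathbf Y}$. Grothendieck's inequality, whose constant is less than $2$, then gives
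$$\frac{p-q}2\|\widehat{\mathbf Y}-\mathbf Y^*\|_1\le\mu n+4\max_{\mathbf s,\mathbf s'\in\{\pm1\}^n}\mathbf s^\top(\mathbf A-\mathbb E\mathbf A)\mathbf s' .$$
By Bernstein's inequality, the maximum exceeds $\epsilon mn$ with probability at most $4^ne^{-\Omega(\epsilon^2n\Lambda)}$. This is at most $e^{-\Lambda}$ for large $\Lambda$, since $n\gtrsim\Lambda$. Otherwise $\|\widehat{\mathbf Y}-\mathbf Y^*\|_1\le10\epsilon n\ell$.

*Part 2.* Let $\mathbf Y$ and $\mathbf Y'$ be the solutions for two graphs that differ in the pair $\{i,j\}$. Let $d_1,\dots,d_n>-1$ be the eigenvalues of $\mathbf Y^{-1/2}(\mathbf Y'-\mathbf Y)\mathbf Y^{-1/2}$, and put $d=\max_l|d_l|$. Since $\mathbf Y$ has unit diagonal, every entry of $\mathbf Y'-\mathbf Y$ is at most $d$ in absolute value. Adding the two instances of (16) gives
$$\frac{\mu d^2}{1+d}\le\mu\sum_l\frac{d_l^2}{1+d_l}=\mu\big\langle\mathbf Y'-\mathbf Y,\ \mathbf Y^{-1}-\mathbf Y'^{-1}\big\rangle\le2|Y'_{ij}-Y_{ij}|\le2d .$$
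Hence $d\le2/(\mu-2)\le4/\mu$.

*Part 3.* For $s\ge0$, replace $\mathbf v_v$ by $(\mathbf v_v+s\mathbf u_c)/\|\mathbf v_v+s\mathbf u_c\|$. The Gram matrix remains feasible. At $s=0$, its $(v,j)$ entry has derivative $\Delta_j$. Its determinant is multiplied by $(1+s/\ell)^2/\|\mathbf v_v+s\mathbf u_c\|^2$, so the log-determinant has derivative $2(1/\ell-x_v)\ge-2$. The derivative of the objective is at most zero, which gives $2\sum_{j\ne v}(A_{vj}-\lambda)\Delta_j\le2\mu$. ∎
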